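# THE NUMBER OF BITS NEEDED FOR MATCHED SUBSPACE DETECTION, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensor holds a unit vector in $\mathbb R^n$ and a detector holds a $d$-dimensional subspace. They must decide whether the vector lies exactly in the subspace or has energy at least $\varepsilon$ outside it. For $d\ge2$, $n\ge2d$ and $\varepsilon\le1/64$, we show that the number of bits they need is $d\log(1+1/(\varepsilon\sqrt d))$, up to a factor $O(\log^3d)$. Arbitrary nonlinear compression and two-way interaction are allowed. The main result is the lower bound $\Omega(\sqrt d/(\varepsilon\sqrt{\log d}))$ for $\varepsilon\ge(\log d)^{3/2}/\sqrt d$, which quantized sub-gaussian measurements match within $O(\sqrt{\log d})$. At $\varepsilon=d^{-1/2}$, our result raises the best lower bound known to us from $\sqrt d$ to $d/\log^2d$.

*Index Terms* – Matched subspace detection, compressive measurements, communication lower bounds.

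## 1. INTRODUCTION

We ask how far a signal can be compressed before its membership in a subspace can no longer be tested. Let $v\in\mathbb R^n$ be a unit vector, let $S$ be a $d$-dimensional subspace, and let $v_\perp$ be the component of $v$ orthogonal to $S$. The test is

$$\mathcal H_0:\ v_\perp=0\qquad\text{vs.}\qquad\mathcal H_1:\ \|v_\perp\|^2\ge\var\epsilon. \tag{1}$$

Zhang and Balzano [1] solve it with a constant multiple of $d$ sub-gaussian measurements. Azizyan and Singh [2] study Gaussian measurements and the limits of adaptive linear sensing. The aim in both is to detect a signal more cheaply than one could reconstruct it. Yet $d$ measurements already determine every signal in $S$, so it is natural to ask how large a saving is possible. We count bits, which puts all sensing designs on one scale, and determine the answer up to logarithmic factors in $d$.

For constant $\varepsilon$, (1) is the vector-in-subspace problem. Raz [3] gave an $O(\sqrt d)$ protocol, and Klartag and Regev [4] proved an $\Omega(d^{1/3})$ lower bound. Grupel [5] obtained $\Omega(\sqrt d)$ for a restricted class of protocols, and Wang [6] recently settled the general case. Set disjointness [7] adds the bound $\Omega(\min\{d,1/\varepsilon\})$. To our knowledge, nothing better than $\sqrt d$ was known for (1) when $\varepsilon\ge d^{-1/2}$. In that range the sketch of Gosset and Smolin [8] uses about $\sqrt d/\varepsilon$ bits.

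The exact null hypothesis is the obstacle. Lower bounds for estimating a distance or a correlation [9, 10] do not transfer to it, because exactness can make a problem much easier. For $d=1$, hashing solves (1) with $O(1)$ bits for every $\varepsilon$. For general $d$, amplitude amplification [11] solves it with $O(\varepsilon^{-1/2}\log n)$ qubits. We prove that classical schemes nevertheless pay the full factor $1/\varepsilon$, up to logarithms, until the cost reaches $d$.

Our proof borrows three ideas:

- Conditioning that makes the two inputs independent, from the analysis of disjointness [7, 12].
- Revealing a random subset of variables to weaken posterior correlations [13, 14].
- The sampling theorem and martingale argument of [4].

The new step is a second-order identity whose terms are bounded by two different variance inequalities. One concerns adding a direction to the subspace. The other concerns removing a direction from the signal.

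## 2. TEST STATISTIC

In a *scheme*, the sensor knows $v$ and the detector knows $S$. They have shared and private randomness, and they exchange bits. The earlier bits and the shared randomness determine who speaks next. Each bit is a Borel function of what its sender knows, and the last bit is the decision. The decision must be correct with probability at least $2/3$ for every pair $(v,S)$ satisfying either hypothesis.

Let $k^*(n,d,\varepsilon)$ be the smallest worst-case number of bits of a scheme, and put

$$\Phi(d,\varepsilon)=d\log\Big(1+\frac1{\varepsilon\sqrt d}\Big).$$

Thus $\Phi\asymp\sqrt d/\varepsilon$ when $\varepsilon\ge d^{-1/2}$. We write $c,C$ for positive constants. They are absolute, except that they may depend on $K$ in Theorem 1.

The upper bound needs only the sampling model of [1].

**Condition 1.** The shared matrix $B\in\mathbb R^{m\times n}$ has independent, centered, isotropic rows $B_i$ with sub-gaussian norm at most $K$.

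Fix a step $\Delta\le1$ and shared independent dithers $\zeta_i$, uniform on $[-\frac12,\frac12]$. The sensor sends the integer $z_i$ nearest to $\langle B_i,v\rangle/\Delta+\zeta_i$. The detector forms $x_i=\Delta(z_i-\zeta_i)$. Then

$$x=Bv+\xi,$$

where the $\xi_i$ are i.i.d. uniform on $[-\Delta/2,\Delta/2]$ and independent of $B$.

Let the columns of $U$ be an orthonormal basis of $S$, and let $\mathcal P_{BU}$ project onto the range of $BU$. We use two statistics:

$$T_1=\|(\mathbb I_m-\mathcal P_{BU})x\|^2,\qquad T_2=1-\frac1{m(m-1)}\sum_{i\ne j}x_ix_j\langle U^TB_i,U^TB_j\rangle .$$

The first is the residual of [1]. The second is a moment estimator of the kind used in [8, 15, 16], and it remains informative when $m<d$.

## 3. MAIN RESULTS

Throughout, $d\ge2$, $n\ge2d$ and $0<\varepsilon\le1/64$.

### 3.1. What Random Measurements Achieve

**Theorem 1.** *Under Condition 1, the following tests are correct with probability at least $0.9$ and can be run with $C\Phi(d,\varepsilon)$ bits.*

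*(i) If $\varepsilon\ge d^{-1/2}$, take $m=\lceil C\sqrt d/\varepsilon\rceil$ and $\Delta=1$. Reject $\mathcal H_0$ when $T_2>\varepsilon/2$.*

*(ii) If $\varepsilon<d^{-1/2}$, take $m=\lceil Cd\rceil$ and $\Delta^2=c\varepsilon\sqrt d$. Reject $\mathcal H_0$ when $T_1>(m-d)\Delta^2/12+m\varepsilon/8$.*

The proof is a standard variance calculation, given at the end.

### 3.2. What No Scheme Can Achieve

The following is our main result.

**Theorem 2.** *For $d\ge2$, $n\ge2d$ and $0<\varepsilon\le1/64$,*

$$k^*(n,d,\varepsilon)\ \ge\ c\,\min\Big\{\frac{\sqrt d}{\varepsilon\sqrt{\log d}},\ \frac d{\log^2d}\Big\}.$$

We set up the argument, state three lemmas, and deduce the theorem from them.

**Parameters.** Since $k^*\ge1$, we may assume that $d$ is large. Since $k^*$ is nondecreasing in $n$ and nonincreasing in $\varepsilon$, we may take $n=2d$ and $\varepsilon\ge(\log d)^{3/2}/\sqrt d$. Set

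$$k=\Big\lfloor\frac{c_0\sqrt d}{\varepsilon\sqrt{\log d}}\Big\rfloor,\qquad \lambda=\frac d4,\qquad r=C_0k\log d,\qquad \eta=d^{-10}.$$

We choose $C_0$ large and then $c_0$ small. For large $d$,

$$10\log d\le k\le c_0d/\log^2d,\qquad r\le\lambda/2 .$$

**The scheme.** Suppose that a $k$-bit scheme exists. Pad it to exactly $k$ bits, and extend it arbitrarily to all inputs and histories. Let each sender flip each bit with probability $1/(100k)$. This changes the error by at most $0.01$.

Given any $z\in\mathbb R^n$, the sensor uses $v=z/\|z\|$. Given a subspace $L$ with $\dim L\le d$, the detector privately extends it to a $d$-dimensional $S$. They use default inputs if $z=0$ or $\dim L>d$.

Fix the shared randomness. The probability that the transcript begins with a string $\omega$ then has the product form

$$f_\omega(z)\,g_\omega(L),\qquad (100k)^{-k}\le f_\omega,\,g_\omega\le1 .$$

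A bit from the sensor changes only $f$, and a bit from the detector changes only $g$.

**The inputs.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. A Poisson process of rate $\kappa$ means one with intensity $\kappa\gamma$. For $0\le t\le r/2$, take independent Poisson processes $\mathcal V,\mathcal W,\mathcal N$ of rates $\lambda,\lambda,t$. Mark each point of $\mathcal V$ independently with probability

$$q=(r-t)/\lambda .$$

With independent standard normal coefficients $y_w$, put

$$z=\sum_{w\in\mathcal V\text{ marked}}y_ww+\sum_{w\in\mathcal N}y_ww,\qquad L=\operatorname{span}(\mathcal V\cup\mathcal W).$$

The points of $\mathcal N$ carry the energy outside the subspace. Let $P_t$ be the law of the transcript.

**Side information.** Fix $s,s'\in[\frac14,\frac12]$. Let $Z$ record:

- all of $\mathcal N$ and $\mathcal V$;
- the mark of each point of $\mathcal V$, independently with probability $s$;
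- each point of $\mathcal W$, independently with probability $s'$.

The variable $Z$ is used only in the analysis. Write $\mathcal V_1$ for the points known to be marked, $\mathcal V_*$ for the points whose marks are hidden, and $\mathcal W_*$ for the hidden part of $\mathcal W$. These are independent Poisson processes of rates $sq\lambda$, $(1-s)\lambda$ and $(1-s')\lambda$. Given $Z$, the inputs $z$ and $L$ are independent.

Let $u,u'\sim\gamma$ be two further independent points. For $I,J\subseteq\{u,u'\}$ define

$$a_I=\mathbb E\Big[f_\omega\Big(z+\sum_{w\in I}y_ww\Big)\,\Big|\,Z,u,u'\Big],\qquad b_J=\mathbb E\big[g_\omega(L+\operatorname{span}J)\,\big|\,Z,u,u'\big].$$

We abbreviate these as $a,a_u,a_{u'},a_{uu'}$, and likewise for $b$. Summing over the strings of any fixed length gives

$$\sum_\omega a_Ib_J=1\qquad\text{for all }I,J. \tag{2}$$

Hence $a_Ib_J$, on complete transcripts, defines a probability law $Q_{I,J}$ for $(\omega,Z,u,u')$. We write $\mathsf E$ for expectation under $Q_{\emptyset,\emptyset}$, and $\mathsf E[X;\mathcal A]=\mathsf E[X\mathbf 1_{\mathcal A}]$.

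Define

$$\alpha=\frac{a_u}a,\quad\alpha'=\frac{a_{u'}}a,\quad\alpha''=\frac{a_{uu'}}a,\quad\tilde\alpha=\alpha-1,\quad\tilde\alpha'=\alpha'-1,\quad h_a=\alpha''-\alpha\alpha'.$$

Define $\beta,\beta',\beta'',\tilde\beta,\tilde\beta',h_b$ from $b$ in the same way.

Call two nonnegative numbers *close* if each is at most twice the other. Let $\mathcal G_u$ be the event that $a_u$ is close to $a$ and $b_u$ is close to $b$. Let $\mathcal G$ be the event that $a_I$ is close to $a_{I'}$ and $b_I$ is close to $b_{I'}$ whenever $I$ and $I'$ differ by one point. Then $\mathcal G\subseteq\mathcal G_u\cap\mathcal G_{u'}$, and on $\mathcal G$ the six ratios lie in $[\frac14,4]$.

The first lemma says that a $k$-bit scheme almost never notices a single point. This holds even when that point is given to the sensor alone.

**Lemma 1.** *For all $t,s,s'$ as above and all $I,J$, we have $Q_{I,J}(\mathcal G^c)\le\delta$, where $\delta=Cd^{-9}$.*

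**Lemma 2.** *For each $t$ there are $s,s'\in[\frac14,\frac12]$ such that*

$$\mathsf E[\tilde\alpha^2;\mathcal G_u]\le\frac{Ck}r,\quad \mathsf E[h_a^2;\mathcal G]\le\frac{Ck}{r^2},\quad \mathsf E[\tilde\beta^2;\mathcal G_u]\le\frac{Ck}\lambda,\quad \mathsf E[h_b^2;\mathcal G]\le\frac{Ck}{\lambda^2}.$$

**Lemma 3.** *For all $t,s,s'$ as above,*

$$-\mathsf E[\tilde\alpha\tilde\alpha'h_b;\mathcal G]\le\frac C\lambda\,\mathsf E[\tilde\alpha^2;\mathcal G_u]+C\delta, \tag{3}$$

$$-\mathsf E[\tilde\beta\tilde\beta'h_a;\mathcal G]\le\frac Cr\,\mathsf E[\tilde\beta^2;\mathcal G_u]+C\,\mathsf E\big[|h_ah_b|+q^2h_a^2;\mathcal G\big]+Cd^2\delta. \tag{4}$$

*Proof of Theorem 2.* The points used by the sensor only, by the detector only, and by both form independent Poisson processes. Their rates are $t$, $2\lambda-r+t$ and $r-t$. The Poisson derivative formula (Lemma 5 below) and conditional independence give

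$$\frac{d}{dt}P_t(\omega)=\mathbb E\big[(a_ub-ab)+(ab_u-ab)-(a_ub_u-ab)\big]=-\mathbb E\big[(a_u-a)(b_u-b)\big].$$

Choose $s,s'$ by Lemma 2, and put

$$D(\omega,Z)=\int\tilde\alpha\tilde\beta\,\mathbf 1_{\mathcal G_u}\,d\gamma(u).$$

Since $|(a_u-a)(b_u-b)|\le(a_u+a)(b_u+b)$, Lemma 1 yields

$$\sum_\omega\Big|\frac d{dt}P_t(\omega)\Big|\le\mathsf E|D|+4\delta. \tag{5}$$

We now bound $\mathsf ED^2$. By (2),

$$\sum_\omega(a_{uu'}-a_u-a_{u'}+a)(b_{uu'}-b_u-b_{u'}+b)=0 .$$

Average this identity and remove $\mathcal G^c$ using Lemma 1. The result is

$$\mathsf E\big[(\tilde\alpha\tilde\alpha'+h_a)(\tilde\beta\tilde\beta'+h_b);\mathcal G\big]=O(\delta).$$

Since $|\tilde\alpha|,|\tilde\beta|\le1$ on $\mathcal G_u$, we also have $\mathsf ED^2=\mathsf E[\tilde\alpha\tilde\alpha'\tilde\beta\tilde\beta';\mathcal G]+O(\delta)$. Therefore

$$\mathsf ED^2=-\mathsf E[\tilde\alpha\tilde\alpha'h_b;\mathcal G]-\mathsf E[\tilde\beta\tilde\beta'h_a;\mathcal G]-\mathsf E[h_ah_b;\mathcal G]+O(\delta).$$

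Apply Lemma 3, then Lemma 2 and Cauchy–Schwarz. As $q\le r/\lambda\le1$, we get

$$\mathsf ED^2\le C\Big(\frac k{r\lambda}+\frac{q^2k}{r^2}+d^{-7}\Big)\le\frac{Ck}{r\lambda}.$$

Integrating (5) up to $t_*=32\varepsilon r\le r/2$ gives

$$\|P_{t_*}-P_0\|_{\rm TV}\le C\varepsilon\sqrt{rk/\lambda}\le C\sqrt{C_0}\,c_0\le0.1. \tag{6}$$

This holds for every value of the shared randomness.

It remains to check the hypotheses. At $t=0$, the inputs satisfy $\mathcal H_0$ whenever $z\ne0$ and $\dim L\le d$. This has probability at least $0.99$.

At $t=t_*$, let $\tau^2$ be the sum of all squared coefficients in $z$, and let $\tau_{\mathcal N}^2$ be the part due to $\mathcal N$. Then $\|z\|^2$ is $\tau^2$ times a $\chi^2_{2d}$ variable. When $\dim L\le d$, the squared distance from $z$ to $S$ is $\tau^2_{\mathcal N}$ times a $\chi^2_d$ variable, because $\mathcal N$ is independent of $S$. Both $t_*$ and $d$ are large, so with probability at least $0.99$,

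$$\|v_\perp\|^2\ge\frac{(t_*/2)(d/2)}{(2r)(4d)}=\varepsilon .$$

The acceptance probabilities at $t=0$ and $t=t_*$ must therefore differ by at least $1/3-0.04$. This contradicts (6). $\square$

### 3.3. All Small Energy Levels

For very small $\varepsilon$ a spectral argument suffices. A bound of this kind for testing orthogonality is due to Ghadiri et al. [17]. We include a short proof of the form we need.

**Theorem 3.** *If $\varepsilon\le cd^{-3}$, then $k^*(n,d,\varepsilon)\ge cd\log(1/\varepsilon)$.*

**Corollary 1.** *For $d\ge2$, $n\ge2d$ and $0<\varepsilon\le1/64$,*

$$\frac{c\,\Phi(d,\varepsilon)}{\log^3d}\le k^*(n,d,\varepsilon)\le C\,\Phi(d,\varepsilon).$$

*The factor $\log^3d$ can be replaced by $\sqrt{\log d}$ when $\varepsilon\ge(\log d)^{3/2}/\sqrt d$, and by $1$ when $\varepsilon\le cd^{-3}$.*

*Proof.* Combine Theorems 1–3, using Gaussian rows in Theorem 1. In the middle range, $\Phi\le Cd\log d$ and $k^*\ge cd/\log^2d$. $\square$

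## 4. CONCLUSION

For $n\ge2d$ and $\varepsilon\le1/64$, the cost of matched subspace detection changes character near $\varepsilon=d^{-1/2}$. Above this level, about $\sqrt d/\varepsilon$ coarse measurements suffice. Below it, every scheme needs nearly $d$ bits or more, and the residual statistic of [1], with a centered threshold, is optimal up to logarithms. In both regimes, adaptivity, nonlinear compression and feedback save at most a polylogarithmic factor in $d$. We have not removed these logarithmic factors, and we do not know whether $k^*\asymp\Phi$ throughout.

## Proof of Main Results

We rely on two published results.

**Lemma 4** ([4, Theorem 5.2]). *Let $f,g\ge0$ be bounded measurable functions of mean $1$ on $S^{N-1}$. Put $\ell=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$. If $\ell\le cN$ and $(x,\theta)$ is a uniformly random orthogonal pair of unit vectors, then $|\mathbb Ef(x)g(\theta)-1|\le C\ell/N$.*

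**Lemma 5** (Mecke and derivative formulas, [18]). *Let $\mathcal X$ be a Poisson process of rate $\kappa$, and let $u,u'\sim\gamma$ be independent of it and of each other. For bounded measurable $F$,*

$$\mathbb E\sum_{w\in\mathcal X}F(\mathcal X,w)=\kappa\,\mathbb EF(\mathcal X+u,u),$$

$$\mathbb E\sum_{w\ne w'\in\mathcal X}F(\mathcal X,w,w')=\kappa^2\,\mathbb EF(\mathcal X+u+u',u,u'),$$

$$\frac d{d\kappa}\mathbb EF(\mathcal X)=\mathbb E[F(\mathcal X+u)-F(\mathcal X)].$$

The next lemma is the geometric input to Lemma 1. Its parameters are those of Section 3.2.

**Lemma 6.** *Define a number $\mu$ and a random variable $Y$ in either of the following ways.*

*(a) Let $F:\mathbb R^N\to[0,1]$ with $N\ge r/16$. Let $\mu$ be its Gaussian mean, and let $Y$ be its Gaussian mean on $\theta^\perp$, where $\theta$ is uniform on the sphere.*

*(b) Let $g$ be a $[0,1]$-valued function of subspaces, let $L_0$ be a fixed subspace, and put $L=L_0+\operatorname{span}\mathcal W_*$. Let $\mu=\mathbb Eg(L)$ and $Y=\mathbb E[g(L+\mathbb Ru)\mid u]$, where $u\sim\gamma$.*

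*In both cases,*

$$\mathbb E[\mu+Y;\ Y\text{ is not close to }\mu]\le C\eta\mu+Ce^{-3k}.$$

*Proof.* It suffices to show that every event $\mathcal A$ of probability at least $\eta$, determined by $\theta$ or $u$ respectively, satisfies

$$\big|\mathbb E[Y\mid\mathcal A]-\mu\big|\le\mu/5+C_1e^{-3k}. \tag{7}$$

Indeed, if $\mu\le10C_1e^{-3k}$, the lemma follows by taking $\mathcal A$ to be the whole space. Otherwise the right side of (7) is at most $0.3\mu$, so each of $\{Y<\mu/2\}$ and $\{Y>2\mu\}$ has probability less than $\eta$. Enlarge their union to an event of probability $2\eta$ and apply (7) again.

(a) Let $M(\rho)$ be the mean of $F$ on the sphere of radius $\rho$. Let $M_\theta(\rho)$ be its mean on the intersection of that sphere with $\theta^\perp$. If $M(\rho)\ge e^{-4k}$, apply Lemma 4 to the normalized restriction of $F$ and the normalized indicator of $\mathcal A$. Here $\ell\le Ck\log d$, so for large $C_0$,

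$$\mathbb E[M_\theta(\rho)\mid\mathcal A]=(1\pm0.05)M(\rho).$$

If $M(\rho)<e^{-4k}$, both $M(\rho)$ and this conditional mean are at most $e^{-4k}/\eta\le e^{-3k}$.

Now $\mu$ integrates $M$ against the $\chi_N$ law, while $Y$ integrates $M_\theta$ against the $\chi_{N-1}$ law. The density ratio of these laws is $\rho/\mathbb E\chi_{N-1}$. It equals $1\pm0.05$ outside a set of measure at most $2e^{-cN}\le e^{-3k}$ under either law. This proves (7).

(b) The case $L_0=\mathbb R^n$ is trivial. For a unit vector $\theta\in L_0^\perp$, let $\phi(\theta)$ be the probability of $\mathcal A$ given that the projection of $u$ onto $L_0^\perp$ has direction $\theta$. Write $\sigma_E(\phi)$ for the mean of $\phi$ on the unit sphere of a subspace $E$. Then $\sigma_{L_0^\perp}(\phi)=\gamma(\mathcal A)\ge\eta$.

Put $\lambda'=(1-s')\lambda$, $N=|\mathcal W_*|$ and $L'=L\cap L_0^\perp$. Given $N\ge1$ and $L$, the projected direction of each point of $\mathcal W_*$ is uniform in $L'$. Lemma 5 therefore gives

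$$\mathbb E[Y\mid\mathcal A]=\mathbb E\Big[g(L)\cdot\frac N{\lambda'}\cdot\frac{\sigma_{L'}(\phi)}{\gamma(\mathcal A)}\Big]. \tag{8}$$

The middle factor is $1\pm0.05$ except with probability $2e^{-cd}$. Fix such an $N$. The last factor equals $1$ if $N\ge\dim L_0^\perp$. Otherwise, as in [4], reach $L'$ from $L_0^\perp$ by successive uniformly random hyperplanes $E$.

The ratios $\sigma_E(\phi)/\gamma(\mathcal A)$ form a martingale bounded by $1/\eta$. Stop it when it leaves $[0.9,1.1]$. Apply Lemma 4 to the sets of normals that produce a large positive or a large negative increment. For the step from dimension $j$, this gives the conditional tail bound

$$\mathbb P(|\text{increment}|\ge\tau)\le4e^{-cj\tau/\log d},\qquad0<\tau\le\tfrac12 .$$

Truncate the increments at $\pm\frac12$. This alters the path with probability at most $\sum_{j>N}4e^{-cj/\log d}$. It shifts the conditional means by a total of at most $1/\eta$ times that sum. Both quantities are at most $e^{-cd/\log d}$.

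The truncated increments are conditionally sub-exponential with scales $C(\log d)/j$. The squares of these scales sum to at most $C(\log^2d)/N$. Bernstein's inequality for martingales bounds the exit probability by $Ce^{-cd/\log^2d}$.

For small $c_0$, the product of the last two factors in (8) is thus $1\pm0.2$ outside an event of probability $e^{-8k}$. By Cauchy–Schwarz, that event contributes at most $Ce^{-4k}/\eta\le Ce^{-3k}$. This proves (7). $\square$

*Proof of Lemma 1.* We first bound two kinds of failure at a fixed depth of the transcript tree. In (9) and (10), $\omega$ ranges over the at most $2^k$ strings of that depth. The points $u$ and $u'$ may be interchanged in both bounds.

First let $I\subseteq\{u'\}$ and $I'=I\cup\{u\}$. Condition on $|\mathcal V_1|=N-1$, on $u'$, and on all of $Z$ except the positions of the points of $\mathcal V_1$. Since $\mathcal V_1$ has rate at least $r/8$, we have $N\ge r/16$ except with probability $e^{-cr}$.

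Let $\Gamma$ be the $n\times N$ Gaussian matrix whose columns are the points of $\mathcal V_1$ followed by $u$. Let $F(y)$ be the mean of $f_\omega$ when these columns have coefficient vector $y$, averaged over the sensor's other summands. Then $a_{I'}$ is the Gaussian mean of $F$, and $a_I$ is its Gaussian mean on $e_N^\perp$.

Replace $\Gamma$ by $\Gamma O$, where $O$ is an independent Haar orthogonal matrix. This preserves the law of $\Gamma$. It leaves $a_{I'}$ unchanged, and also $b_{uu'}$, which depends on $\Gamma$ only through its span. It turns $a_I$ into the mean of $F$ on a uniformly random hyperplane. Lemma 6(a) and (2) give

$$\sum_\omega\mathbb E\big[(a_I+a_{I'})\,b_{uu'};\ a_I,a_{I'}\text{ not close}\big]\le C\eta+C2^ke^{-3k}+2e^{-cr}\le C\eta. \tag{9}$$

Next let $J\subseteq\{u'\}$ and $J'=J\cup\{u\}$. Condition on $Z$ and $u'$, and let $L_0$ be spanned by $\mathcal V$, $J$ and the revealed part of $\mathcal W$. Since $a$ does not depend on $u$, Lemma 6(b) and (2) give

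$$\sum_\omega\mathbb E\big[a\,(b_J+b_{J'});\ b_J,b_{J'}\text{ not close}\big]\le C\eta. \tag{10}$$

Now fix arbitrary $I,J$. The conditions defining $\mathcal G$ hold for the empty string. A complete transcript in $\mathcal G^c$ therefore has a first prefix at which they fail. The total weight of the transcripts extending that prefix is its own value of $a_Ib_J$.

Suppose that the sensor sent the last bit of this prefix. All conditions on $b$ still hold, so $b_J\le4b_{uu'}$. The four subsets of $\{u,u'\}$ form a cycle. Walking from $I$ to the nearest adjacent pair $I_1,I_2$ whose $a$-values are not close shows that $a_I\le4(a_{I_1}+a_{I_2})$. The weight of such prefixes is thus controlled by (9).

Suppose instead that the detector sent the last bit. Then $a_I\le4a$, and $b_J\le4(b_{J_1}+b_{J_2})$ for some adjacent pair whose $b$-values are not close. So (10) applies.

Summing over the $k\le d$ depths gives $Q_{I,J}(\mathcal G^c)\le Ck\eta\le Cd^{-9}$. $\square$

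The next two proofs use the same application of Bayes' rule. Let $M_w\in\{0,1\}$ be the mark of $w$. If $u$ is added to $\mathcal V_*$, the law of $(\omega,Z,u)$ has density $(1+q\tilde\alpha)\beta$ with respect to $Q_{\emptyset,\emptyset}$, and

$$\mathbb P(M_u=1\mid\omega,Z,u)=\frac{q\alpha}{1+q\tilde\alpha}. \tag{11}$$

If both $u$ and $u'$ are added, the density is $\varrho\beta''$, where

$$\varrho=(1+q\tilde\alpha)(1+q\tilde\alpha')+q^2h_a .$$

The four values of $(M_u,M_{u'})$ then have posterior probabilities $(1-q)^2$, $q(1-q)\alpha$, $q(1-q)\alpha'$ and $q^2\alpha''$, each divided by $\varrho$. Hence

$$\operatorname{Cov}(M_u,M_{u'}\mid\omega,Z,u,u')=q^2(1-q)^2h_a/\varrho^2. \tag{12}$$

*Proof of Lemma 2.* Put $\psi(x,y)=x\log(x/y)-x+y$, and recall that $\psi(x,y)\ge(\sqrt x-\sqrt y)^2$. In this proof $s$ and $s'$ range over $[0,1]$. We couple the choices by revealing each mark, and each point of $\mathcal W$, at an independent uniform time.

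Fix $s$. Let $\mathcal I_b(s')$ be the mutual information between $\omega$ and the points of $\mathcal W$ revealed by time $s'$, given the rest of $Z$. It lies in $[0,k]$. As $s'$ grows, $a$ stays fixed, while $(b,b_u)$ is a martingale that jumps to $(b_{u'},b_{uu'})$ at rate $\lambda\,d\gamma(u')$. Applying this first to $b\log b$ and then to $\psi(b_u,b)$ gives

$$\mathcal I_b'=\lambda\,\mathsf E\,\psi(\beta,1)\ge c\lambda\,\mathsf E[\tilde\beta^2;\mathcal G_u],\qquad \mathcal I_b''=\lambda^2\,\mathsf E\,\psi(\beta'',\beta\beta')\ge c\lambda^2\,\mathsf E[h_b^2;\mathcal G].$$

Now fix $s'$. Let $\mathcal I_a(s)\in[0,k]$ be the mutual information between $\omega$ and the marks revealed by time $s$, given the rest of $Z$. For fixed $\mathcal V$, this is a multilinear function of the individual revealing probabilities. Differentiating and using the independence of the marks gives

$$\mathcal I_a'=\mathbb E\sum_{w\in\mathcal V}\mathrm I(M_w;\omega\mid Z^w),\qquad \mathcal I_a''=\mathbb E\sum_{w\ne w'\in\mathcal V}\mathrm I(M_w;M_{w'}\mid\omega,Z^{ww'}).$$

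Here the informations are computed for fixed $\mathcal V$, and a superscript means that those marks are withheld.

Apply Lemma 5 to both sums. Each relative entropy is a sum of terms $\psi$, and we keep only the term in which the marks equal $1$. By (11), that term is at least $cq\tilde\alpha^2$ on $\mathcal G_u$. For two marks, the joint and product probabilities are both $O(q^2)$ on $\mathcal G$, and their difference is (12). So the term is at least $cq^2h_a^2$. The densities $(1+q\tilde\alpha)\beta$ and $\varrho\beta''$ are bounded below on these events, and $q\lambda\ge r/2$. Thus

$$\mathcal I_a'\ge cr\,\mathsf E[\tilde\alpha^2;\mathcal G_u],\qquad \mathcal I_a''\ge cr^2\,\mathsf E[h_a^2;\mathcal G].$$

Each of $\mathcal I_a,\mathcal I_b$ is nondecreasing and convex with values in $[0,k]$, so its derivative at $\frac12$ is at most $2k$. The averages of its first and second derivatives over $[\frac14,\frac12]$ are therefore at most $8k$. Averaging over the square gives a pair $(s,s')$ at which the four derivatives sum to at most $32k$. $\square$

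*Proof of Lemma 3.* We begin with (3). Given $(\omega,Z)$, the posterior law of $\mathcal W_*$ has density $g_\omega(L)/b$. By Lemma 5, its first and second factorial moment densities are $\lambda'\beta$ and $\lambda'^2\beta''$, where $\lambda'=(1-s')\lambda$. With $\varphi(u)=\tilde\alpha\mathbf 1_{\mathcal G_u}$, we obtain

$$0\le\operatorname{Var}\Big(\sum_{w\in\mathcal W_*}\varphi(w)\,\Big|\,\omega,Z\Big)=\lambda'\!\int\varphi^2\beta\,d\gamma+\lambda'^2\!\iint\varphi(u)\varphi(u')h_b\,d\gamma\,d\gamma .$$

Take expectations. Since $|\varphi(u)\varphi(u')h_b|\le\beta''+4$, Lemma 1 shows that $\mathcal G^c$ contributes at most $5\delta$ to the expected double integral. This proves (3).

For (4), define

$$\varphi(\omega,Z,u)=(1+q\tilde\alpha)\,\frac{\tilde\beta}{\beta}\,\mathbf 1_{\mathcal G_u},$$

so that $|\varphi|\le C|\tilde\beta|\mathbf 1_{\mathcal G_u}\le C$. For $w\in\mathcal V_*$, put $\varphi_w=\varphi(\omega,Z-w,w)$, where $Z-w$ is $Z$ with $w$ deleted. A covariance matrix is positive semidefinite, so

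$$0\le\mathsf E\sum_{w,w'\in\mathcal V_*}\varphi_w\varphi_{w'}\operatorname{Cov}(M_w,M_{w'}\mid\omega,Z). \tag{13}$$

By Lemma 5 and (11), the diagonal terms contribute at most $Cq\lambda\,\mathsf E[\tilde\beta^2;\mathcal G_u]$.

Put $\lambda_*=(1-s)\lambda$. By Lemma 5, the off-diagonal terms contribute $\lambda_*^2$ times an expectation under the law in which $u$ and $u'$ are added to $\mathcal V_*$. That law is a mixture of the laws $Q_{I,\{u,u'\}}$. Hence $\mathcal G^c$ contributes $O(\lambda^2\delta)$.

On $\mathcal G$, we must evaluate $\varphi_u$ with $u'$ present in $\mathcal V_*$. The two ratios in its indicator are

$$\frac{(1-q)a_u+qa_{uu'}}{(1-q)a+qa_{u'}}\qquad\text{and}\qquad\frac{b_{uu'}}{b_{u'}} .$$

Both lie in $[\frac12,2]$, so the indicator equals $1$, and

$$\varphi_u=\frac{\varrho}{1+q\tilde\alpha'}\Big(1-\frac{\beta'}{\beta''}\Big)=\frac{\varrho}{1+q\tilde\alpha'}\cdot\frac{\beta'\tilde\beta+h_b}{\beta''}.$$

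The formula for $\varphi_{u'}$ is symmetric. Multiply $\varphi_u\varphi_{u'}$ by the density $\varrho\beta''$ and the covariance (12). The contribution of $\mathcal G$ is then $\lambda_*^2q^2(1-q)^2\,\mathsf E[h_aR;\mathcal G]$, where

$$R=\frac{\varrho}{(1+q\tilde\alpha)(1+q\tilde\alpha')}\cdot\frac{(\beta'\tilde\beta+h_b)(\beta\tilde\beta'+h_b)}{\beta''}.$$

On $\mathcal G$ the first factor is $1+O(q^2|h_a|)$. Since $\beta\beta'=\beta''-h_b$, the second is $\tilde\beta\tilde\beta'+O(|h_b|)$. Therefore

$$R=\tilde\beta\tilde\beta'+O\big(|h_b|+q^2|h_a|\big).$$

Dividing (13) by $\lambda_*^2q^2(1-q)^2\asymp r^2$ gives (4). $\square$

*Proof of Theorem 1.* Encode $z_i$ with $O(\log(2+|z_i|))$ bits. Since $\mathbb E|z_i|\le1+1/\Delta$, the expected total length is $O(m\log(2/\Delta))=O(\Phi)$. Aborting at $100$ times this bound adds at most $0.01$ to the error.

(i) The vectors $x_iU^TB_i$ are independent with mean $U^Tv$. By Cauchy–Schwarz and the sub-gaussian fourth moment bound, their second moment matrices have operator norm at most $C$. Hence $\mathbb ET_2=\|v_\perp\|^2$. Splitting $T_2$ into its centered linear and quadratic parts gives

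$$\operatorname{Var}T_2\le C/m+Cd/m^2 .$$

For $\varepsilon\ge d^{-1/2}$ and the stated $m$, this is a small multiple of $\varepsilon^2$. Chebyshev's inequality finishes the proof.

(ii) By [19, Theorem 5.39], a matrix with $m\ge C(d+1)$ independent isotropic sub-gaussian rows and at most $d+1$ columns has least singular value at least $\sqrt{m/2}$, with probability at least $0.99$. Apply this to $B$ restricted to $S+\mathbb Rv$.

On this event, $Y=(\mathbb I_m-\mathcal P_{BU})Bv$ vanishes under $\mathcal H_0$ and satisfies $\|Y\|^2\ge m\varepsilon/2$ under $\mathcal H_1$. Given $B$, the statistic $T_1$ has mean $\|Y\|^2+(m-d)\Delta^2/12$ and variance at most $C(\Delta^2\|Y\|^2+m\Delta^4)$. Chebyshev's inequality applies once the constant in $\Delta^2=c\varepsilon\sqrt d$ is small. $\square$

*Proof of Theorem 3.* Work in $\mathbb R^{d+1}\subseteq\mathbb R^n$. Let $(v,w)$ be a uniformly random pair of unit vectors with $\langle v,w\rangle=\tau$, and take $S=w^\perp$. Then $\|v_\perp\|^2=\tau^2$. Let $p(\tau)$ be the probability that a given $k$-bit scheme accepts $\mathcal H_0$.

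For fixed shared randomness, this probability is a sum of at most $2^k$ terms $\mathbb Ef(v)g(w)$ with $0\le f,g\le1$. Averaging over $\langle v,w\rangle=\tau$ multiplies spherical harmonics of degree $j$ by the normalized Gegenbauer polynomial

$$p_j(\tau)=\mathbb E\big(\tau+i\sqrt{1-\tau^2}\,X\big)^j,$$

where $X$ is one coordinate of a uniform point of $S^{d-1}$.

Put $\nu=(d-1)/2$. The variable $1-X^2$ has the $\mathrm{Beta}(\nu,\frac12)$ law, so $\mathbb P(1-X^2\le y)\le(2y)^\nu$. For $|\tau|\le\frac12$ it follows that

$$|p_j(\tau)|\le\mathbb Ee^{-3j(1-X^2)/8}\le(Cd/j)^\nu .$$

By Cauchy–Schwarz, the degrees above $D_0=\lceil Cd\,2^{k/\nu}\rceil$ contribute at most $0.01$ to $p$. So on $[-\frac12,\frac12]$, the function $p$ is within $0.01$ of a polynomial of degree at most $D_0$. That polynomial is bounded by $1.01$. By Bernstein's inequality for polynomials, its derivative is $O(D_0)$ on $[-\frac14,\frac14]$.

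Since $p(0)-p(\sqrt\varepsilon)\ge\frac13$, we get $D_0\ge c/\sqrt\varepsilon$. Hence $k\ge\nu\log_2\big(c/(d\sqrt\varepsilon)\big)$, which is at least $cd\log(1/\varepsilon)$ when $\varepsilon\le cd^{-3}$. $\square$
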